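\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calM}{\mathcal M}
\newcommand{\calE}{\mathcal E}
\newcommand{\calO}{\mathcal O}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\sdiv}{\mathsf s_{\alpha,\theta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[The maximum of the characteristic polynomial]{The maximum of the characteristic polynomial for random permutations induced by Chinese restaurant processes}
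\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\begin{abstract}
We study the maximum modulus on the unit circle of the characteristic polynomial of the permutation matrix induced by the Chinese restaurant process with $(\alpha,\theta)$-seating, $\alpha\in(0,1)$, $\theta>-\alpha$. For all these parameters we prove a strong law for its logarithm and identify the limit fluctuations. The location of the maximum is arithmetic. For $\alpha$ outside a relatively closed set of Hausdorff dimension zero, it converges almost surely, up to complex conjugation, to $e^{2\pi\ii x_\alpha}$, where $x_\alpha$ is a deterministic quadratic irrational that is locally constant in $\alpha$. The fluctuations, self-normalized by the number of cycles, are then Gaussian. For all sufficiently small $\alpha$, $2\pi x_\alpha$ is the golden angle. For a sequence of values of $\alpha$ tending to one, the self-normalized limit is not Gaussian.
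\end{abstract}
\maketitle

\section{Introduction}
The spectrum of a permutation matrix is determined by its cycle counts, and this has made random permutations a tractable companion to the classical unitary ensembles. For uniform and Ewens permutations, linear statistics were treated in \cite{Wieand,BAD}, and the characteristic polynomial on the unit circle in \cite{HKOS,Zeindler,Bahier}. Much recent attention has gone to the \emph{maximum} of characteristic polynomials on the circle, following the conjecture of Fyodorov, Hiary and Keating \cite{FHK} for unitary matrices; see \cite{CMN,PZ}. For uniform permutations the leading order of the maximum was found by Cook and Zeitouni \cite{CZ}, and second-order results for Ewens permutations were recently obtained by Lu \cite{Lu}.

We are interested in the permutations induced by the Chinese restaurant process with parameters
\begin{equation}\label{eq:range}
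\alpha\in(0,1)\quad\text{and}\quad\theta>-\alpha,
\end{equation}
called $(\alpha,\theta)$-permutations below. The Ewens measures correspond to $\alpha=0$. The study of the spectrum under \eqref{eq:range} was initiated by Garza and Wang \cite{GW}. They proved functional central limit theorems for the characteristic polynomial away from the unit circle. They singled out the circle itself as the most interesting case and left it open. As far as we know, nothing has been proved about the maximum.

Under \eqref{eq:range} the problem changes its nature. The number $K_n$ of cycles is of order $n^\alpha$, and the cycle lengths behave like a sample from the Sibuya law $(p_j)_{j\in\N}$, for which $p_j\asymp j^{-1-\alpha}$. The log-modulus of the characteristic polynomial at $e^{2\pi\ii x}$ should therefore be close to $K_nB_\alpha(x)$, with
\begin{equation}\label{eq:B}
B_\alpha(x):=\sum_{j=1}^\infty p_j\log|2\sin\pi jx|.
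\end{equation}
This function equals $-\infty$ at every rational and is unbounded below on every interval. The behavior of the maximum depends on where $B_\alpha$ peaks, and on how sharply.

The main contributions of this paper are two theorems. Theorem \ref{thm:profile} describes the peaks. For every $\alpha$, the maximizers of $B_\alpha$ are badly approximable. For $\alpha$ outside a relatively closed set $\calE\subset(0,1)$ of Hausdorff dimension zero, there is only one maximizer $x_\alpha$ in $[0,1/2]$. It is a quadratic irrational, and it does not move when $\alpha$ is perturbed. It equals $(3-\sqrt5)/2$ for all sufficiently small $\alpha$, and it takes infinitely many values as $\alpha\uparrow1$. Theorem \ref{thm:max} gives, for all parameters in \eqref{eq:range}, a strong law and a limit distribution for the logarithm of the maximum. For $\alpha\notin\calE$ it also shows that, almost surely, the maximum over angles $x\in[0,1/2]$ is attained within $n^{-\alpha+o(1)}$ of $x_\alpha$. In particular, for small $\alpha$ the characteristic polynomial is largest at the golden angle, about $137.5^\circ$, in the limit.

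The link with continued fractions comes from the fact that $B_\alpha$ is, up to a constant factor and a smoother term, a primitive of an Eisenstein series of weight $1-\alpha$. We use the period relation of Lewis and Zagier \cite{LZ}, in the form given by Bettin and Conrey \cite{BC}, to zoom in on a maximizer. This produces a shift space of optimal continued fraction expansions. We show that it has zero entropy, and that the competition between two expansions depends analytically and non-trivially on $\alpha$. Together these facts force periodicity outside a set of parameters of dimension zero.

Two lines of earlier work are close to this part of the paper. Balazard and Martin \cite{BM} proved a conjecture of Rivoal \cite{Rivoal} that the Brjuno function is minimal at the golden section, and minima in families of Brjuno functions are studied in \cite{BCM1,BCM2}. Our treatment of small $\alpha$ starts, as theirs does, from a functional equation. In ergodic optimization, typical optimal orbits are known to be periodic in various spaces of potentials \cite{Contreras,GSZ}. Gao and Shen \cite{GS} proved zero entropy for analytic potentials over analytic expanding circle maps, and Proposition \ref{prop:entropy} borrows from them the idea of comparing optimal futures for two different pasts. Those theorems do not apply here: our problem is discounted and singular, and only the single parameter $\alpha$ can be varied.

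The paper is organized as follows. Section \ref{sec:CRP} collects what we need about Chinese restaurant processes. In Section \ref{sec:max} we state both theorems and deduce the second from the first. The first is proved in the remaining sections: Section \ref{sec:renorm} sets up the renormalization, Section \ref{sec:periodic} proves periodicity, and Section \ref{sec:golden} is devoted to the golden angle.

\section{Chinese restaurant processes}\label{sec:CRP}
Customers arrive one at a time, and the first sits alone. Suppose that $n$ of them occupy $k$ round tables, of sizes $n_1,\dots,n_k$. The next one takes a uniformly chosen gap at the $i$-th table with probability $(n_i-\alpha)/(n+\theta)$, and opens a new table with the remaining probability. Reading the tables as cycles gives a permutation of $\{1,\dots,n\}$. Let $M_n$ be its matrix, $C_{n,j}$ its number of $j$-cycles, and $K_n:=\sum_jC_{n,j}$.

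Let $Q,Q_1,Q_2,\dots$ be i.i.d.\ with the Sibuya law
\[
p_j:=\P(Q=j)=\frac{\alpha}{\Gamma(1-\alpha)}\frac{\Gamma(j-\alpha)}{\Gamma(j+1)},\quad j\in\N,
\]
and set $T_k:=Q_1+\dots+Q_k$. We use two facts from \cite[Chapter 3]{Pitman}. First,
\begin{equation}\label{eq:diversity}
K_n/n^\alpha\to\sdiv\in(0,\infty)\quad\text{almost surely},
\end{equation}
where $\sdiv$ is the $\alpha$-diversity. Second, list the cycle lengths in uniformly random order. By Pitman's sampling formula, the list equals a given $(n_1,\dots,n_k)$ with sum $n$ with probability
\begin{equation}\label{eq:gibbs}
v_{n,k}\prod_{i=1}^kp_{n_i},\qquad v_{n,k}:=\frac{n!}{\alpha\,k!}\frac{(\theta/\alpha+1)_{k-1}}{(\theta+1)_{n-1}}\le Cn^C,
\end{equation}
where $(x)_k$ is the rising factorial. So given $K_n=k$, the list is distributed as $(Q_1,\dots,Q_k)$ given $T_k=n$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

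For a function $f$ on $\N$ write
\[
S_n(f):=\sum_{j=1}^nC_{n,j}f(j)-K_n\E f(Q).
\]
The next lemma follows from a standard absolute continuity argument. See \cite{BF} for a closely related result, and \cite{GW,Wang} for other centerings.

\begin{lemma}\label{lem:CLT}
Let $f$ take values in a separable Banach space, with $\E\|f(Q)\|^2<\infty$. Suppose that $f(Q)$ satisfies the central limit theorem, with Gaussian limit $\calZ$. Then $(S_n(f)/\sqrt{K_n},K_n/n^\alpha)\Rightarrow(\calZ,\sdiv)$, with $\calZ$ and $\sdiv$ independent.
\end{lemma}
\begin{proof}
Let $Y_m:=\sum_{i\le m}(f(Q_i)-\E f(Q))$. By \eqref{eq:diversity} and \eqref{eq:gibbs}, it suffices to show that the law of $Y_k/\sqrt k$ given $T_k=n$ converges to that of $\calZ$ whenever $k/n^\alpha\to s\in(0,\infty)$. Gnedenko's local limit theorem \cite[\S50]{GK} says that $k^{1/\alpha}\P(T_k=t)-\mathsf g(t/k^{1/\alpha})\to0$ uniformly in $t$. Here $\mathsf g$ is a one-sided stable density, which is bounded, continuous, and positive on $(0,\infty)$.

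Fix $\epsilon\in(0,1/2)$ and let $m=\lfloor(1-\epsilon)k\rfloor$. The conditional law of $(Q_1,\dots,Q_m)$ has density $\P(T_{k-m}=n-t)/\P(T_k=n)$, evaluated at $t=T_m$, with respect to the product law. Up to a uniform $o(1)$, this is a fixed bounded continuous function of $T_m/n$. Under the product law, $Y_m/\sqrt k$ and $T_m/n$ are asymptotically independent. Indeed, the finite-dimensional marginals of any joint limit are infinitely divisible, with one component Gaussian and the other without Gaussian part. Hence $Y_m/\sqrt k\Rightarrow\sqrt{1-\epsilon}\,\calZ$ under the conditional law too.

The conditional law of the last $k-m$ variables has density at most $\sup_t\P(T_m=t)/\P(T_k=n)\le C$, with $C$ independent of $\epsilon$. Their contribution is therefore of order $\sqrt\epsilon$ in probability. Let $\epsilon\downarrow0$.
\end{proof}

\section{Limit theorems for the maximum}\label{sec:max}
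Write $e(z):=e^{2\pi\ii z}$ and $\ell(x):=\log|1-e(x)|=\log|2\sin\pi x|$. Each $j$-cycle contributes a factor $1-z^j$ to $\det(I-zM_n)$, so
\[
X_n(x):=\log|\det(I-e(x)M_n)|=\sum_{j=1}^nC_{n,j}\,\ell(jx).
\]
This function is even and $1$-periodic. Let $X_n^*$ be its maximum, and let $\widehat x_n$ be any point of $[0,1/2]$ where it is attained. The function $B_\alpha(x)=\E\ell(Qx)$ of \eqref{eq:B} is also even and $1$-periodic, and it is upper semicontinuous with values in $[-\infty,\log2]$. Set
\[
b_\alpha:=\max B_\alpha,\qquad\calM_\alpha:=\{x\in[0,1/2]:B_\alpha(x)=b_\alpha\},\qquad h:=\frac{1+\alpha}2.
\]
Let $\Sigma_A$ be the compact set of irrationals $[0;a_1,a_2,\dots]$ whose partial quotients, or \emph{digits}, are all at most $A$.

\begin{theorem}\label{thm:profile}
\begin{enumerate}[(i)]
\item For every compact interval $I\subset(0,1)$ there are $A\in\N$ and $c>0$ such that $b_\alpha-B_\alpha(x)\ge c\dist(x,\Sigma_A)^h$ for all $\alpha\in I$ and $x\in[0,1]$. In particular, $\calM_\alpha\subset\Sigma_A$.
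\item There is a relatively closed set $\calE\subset(0,1)$ of Hausdorff dimension zero with the following property. For $\alpha\notin\calE$, the set $\calM_\alpha$ consists of a single quadratic irrational $x_\alpha$, the map $\alpha\mapsto x_\alpha$ is locally constant, and for some $c_\alpha>0$,
\begin{equation}\label{eq:cusp}
b_\alpha-B_\alpha(x)\ge c_\alpha|x-x_\alpha|^h,\quad x\in[0,1/2].
\end{equation}
\item There is $\alpha_0>0$ such that $\alpha\notin\calE$ and $x_\alpha=(3-\sqrt5)/2$ for all $\alpha\in(0,\alpha_0)$.
\item As $\alpha\uparrow1$, $\min\calM_\alpha\to1/2$. There is a sequence $\alpha_k\uparrow1$ such that each $\calM_{\alpha_k}$ has at least two points.
\end{enumerate}
\end{theorem}

Let $\|x\|$ be the distance from $x$ to $\mathbb Z$. We record three elementary estimates for $\xi\in\Sigma_A$. Since $\|j\xi\|\ge1/((A+2)j)$, the points $0,\xi,\dots,J\xi$ are $1/(3AJ)$-separated modulo one. Hence
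\begin{equation}\label{eq:spacing}
\text{the $m$-th smallest of }\|\xi\|,\dots,\|J\xi\|\text{ is at least }m/(6AJ).
\end{equation}
Next, $|\sin\pi jx|\le|\sin\pi j\xi|+\pi j|x-\xi|$ gives
\begin{equation}\label{eq:onesided}
\ell(jx)-\ell(j\xi)\le\log\Big(1+\frac{2j|x-\xi|}{\|j\xi\|}\Big),\quad x\in\R.
\end{equation}
Consequently, for $\xi,\xi'\in\Sigma_A$ and $\epsilon\in(0,1]$,
\begin{equation}\label{eq:holder}
|\ell(j\xi)|\le C_A\log(2j),\qquad|\ell(j\xi)-\ell(j\xi')|\le C_{A,\epsilon}\,(j^2|\xi-\xi'|)^\epsilon.
\end{equation}
Take $\epsilon=\alpha/8$, so that $\E Q^{4\epsilon}<\infty$. By the theorem of Jain and Marcus \cite{JM}, the H\"older random function $\xi\mapsto\ell(Q\xi)$ then satisfies the central limit theorem in $C(\Sigma_A)$. Let $\calZ_\alpha$ denote the limit, a continuous centered Gaussian process with
\[
\Cov(\calZ_\alpha(\xi),\calZ_\alpha(\xi'))=\Cov(\ell(Q\xi),\ell(Q\xi')).
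\]

\begin{theorem}\label{thm:max}
Assume \eqref{eq:range}.
\begin{enumerate}[(i)]
\item Almost surely, $X_n^*/n^\alpha\to b_\alpha\sdiv$ and $\dist(\widehat x_n,\calM_\alpha)\to0$.
\item With $\calZ_\alpha$ independent of $\sdiv$,
\[
\Big(\frac{X_n^*-b_\alpha K_n}{\sqrt{K_n}},\frac{K_n}{n^\alpha}\Big)\Rightarrow\Big(\max_{\xi\in\calM_\alpha}\calZ_\alpha(\xi),\ \sdiv\Big).
\]
The first coordinate of the limit is Gaussian if and only if $\calM_\alpha$ is a single point. Thus it is $\mathcal N(0,\Var\ell(Qx_\alpha))$ for $\alpha\notin\calE$, and it is not Gaussian for $\alpha=\alpha_k$.
\item If $\alpha\notin\calE$, then almost surely
\[
|\widehat x_n-x_\alpha|=O(n^{-\alpha}\log^6n),\qquad0\le X_n^*-X_n(x_\alpha)=O(n^{\alpha(1-\alpha)/2}\log^6n).
\]
\end{enumerate}
\end{theorem}

We prove Theorem \ref{thm:max} now, assuming Theorem \ref{thm:profile}. Fix $A$ as in Theorem \ref{thm:profile}(i). Put $\ell_\xi(j):=\ell(j\xi)$ and $f_{n,x}(j):=\log|1-e^{-j/n}e(jx)|$.

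\begin{lemma}\label{lem:conc}
Almost surely, for all large $n$, all $x\in[0,1]$ and all $\xi\in\Sigma_A$, with $\delta:=|x-\xi|+1/n$,
\[
|S_n(\ell_\xi)|\le\sqrt{K_n}\log^3n,\qquad|S_n(f_{n,x}-\ell_\xi)|\le\big(\sqrt{K_n\delta^\alpha}+1\big)\log^3n.
\]
\end{lemma}
\begin{proof}
Set both functions equal to zero for $j>n$. This changes $S_n$ by $O(K_nn^{-\alpha}\log n)$, which is almost surely $O(\log n)$. The truncated functions are bounded by $C\log n$ and are $Cn^2$-Lipschitz in $x$ and in $\xi$. It is therefore enough to prove the bounds, with a factor $1/2$, on $n^{-4}$-nets.

We have $|e^{-j/n}e(jx)-e(j\xi)|\le Cj\delta$, so for $j\le n$,
\[
|f_{n,x}(j)-\ell_\xi(j)|\le C\log n\cdot\min(1,j\delta/\|j\xi\|).
\]
By \eqref{eq:spacing}, the squares of these minima sum over $J\le j<2J$ to at most $C\min(J,J^2\delta)$. Multiply by $J^{-1-\alpha}$ and sum over dyadic $J$. The truncated difference, evaluated at $Q$, then has second moment at most $C\delta^\alpha\log^2n$. By Bernstein's inequality, for a sample of $k\le n$ independent copies of $Q$, each of the two bounds fails with probability at most $2e^{-c\log^2n}$. Passing to the cycle lengths by \eqref{eq:gibbs}, and summing over $k$ and the nets, costs a power of $n$. The Borel--Cantelli lemma concludes the proof.
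\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:max}]
For $|z|=1$ and $\rho\in(0,1)$ we have $|1-\rho z|^2\ge\rho|1-z|^2$. Since $\sum_jjC_{n,j}=n$, it follows that $X_n(x)\le\frac12+\sum_jC_{n,j}f_{n,x}(j)$. Let $D_n(x):=b_\alpha-\E f_{n,x}(Q)$. This is the Poisson integral of the nonnegative function $b_\alpha-B_\alpha$ at $e^{-1/n}e(x)$, so
\begin{equation}\label{eq:poisson}
D_n(x)\ge c\inf_{|y-x|\le1/n}(b_\alpha-B_\alpha(y)).
\end{equation}
By Lemma \ref{lem:conc}, almost surely for large $n$, for every $\xi\in\Sigma_A$ and with $\delta=|\widehat x_n-\xi|+1/n$,
\begin{equation}\label{eq:upper}
X_n^*-b_\alpha K_n\le S_n(\ell_\xi)-K_nD_n(\widehat x_n)+\big(\sqrt{K_n\delta^\alpha}+2\big)\log^3n.
\end{equation}
In the other direction,
\begin{equation}\label{eq:lower}
X_n^*-b_\alpha K_n\ge X_n(\xi)-b_\alpha K_n=S_n(\ell_\xi),\quad\xi\in\calM_\alpha.
\end{equation}
With $\xi\in\calM_\alpha$, these show that $X_n^*-b_\alpha K_n$ and $K_nD_n(\widehat x_n)$ are both $O(\sqrt{K_n}\log^3n)$. Part (i) follows from \eqref{eq:diversity}, \eqref{eq:poisson} and upper semicontinuity.

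Let $\xi_n$ be a point of $\Sigma_A$ nearest to $\widehat x_n$. By \eqref{eq:poisson} and Theorem \ref{thm:profile}(i), $|\widehat x_n-\xi_n|=O(n^{-c})$. Then \eqref{eq:upper} gives $X_n^*-b_\alpha K_n\le S_n(\ell_{\xi_n})+o(\sqrt{K_n})$, where $\dist(\xi_n,\calM_\alpha)\to0$. By Lemma \ref{lem:CLT} in $C(\Sigma_A)$, the processes $\xi\mapsto S_n(\ell_\xi)/\sqrt{K_n}$ converge to $\calZ_\alpha$, and in particular are asymptotically equicontinuous. Together with \eqref{eq:lower} this proves the convergence in (ii).

Suppose that $\calM_\alpha$ contains points $\xi\ne\xi'$. The variable $\ell(Q\xi)-\ell(Q\xi')$ has mean zero and does not vanish at $Q=1$, so $\calZ_\alpha(\xi)\ne\calZ_\alpha(\xi')$. Hence their average has variance strictly less than $\sigma^2:=\max_{\calM_\alpha}\Var\calZ_\alpha$. The maximum of $\calZ_\alpha$ over $\calM_\alpha$ dominates this average, and it also dominates a Gaussian variable of variance $\sigma^2$. If it were Gaussian, its lower tail would force its variance to be less than $\sigma^2$, and its upper tail would force it to be at least $\sigma^2$. This proves (ii).

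For (iii), take $\xi=x_\alpha$. By \eqref{eq:cusp} and \eqref{eq:poisson}, $D_n(\widehat x_n)\ge c\delta^h-Cn^{-h}$, and $K_nn^{-h}\to0$. So \eqref{eq:upper} becomes
\[
0\le X_n^*-X_n(x_\alpha)\le-cK_n\delta^{(1+\alpha)/2}+\big(\sqrt{K_n\delta^\alpha}+3\big)\log^3n.
\]
This forces $\delta\le CK_n^{-1}\log^6n$. Substituting this bound on the right gives the second estimate.
\end{proof}

\subsection{Comparison with \texorpdfstring{$(0,\theta)$}{(0,theta)}-permutations}
For uniform permutations, $X_n$ is of order $\sqrt{\log n}$ at a fixed angle of finite type \cite{HKOS}, while $X_n^*/\log n$ tends in probability to a constant close to $0.652$ \cite{CZ}. The maximum there is a large deviation effect, produced by polynomially many weakly correlated candidates. Under \eqref{eq:range} and for $\alpha\notin\calE$, a single deterministic angle accounts for both the leading order and the fluctuations. Arithmetic also plays a different role. In \cite{CZ} it serves to discard angles close to rationals, whereas here it selects the maximizer.

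\section{Renormalization by continued fractions}\label{sec:renorm}
In this section and the next, $\alpha$ ranges over a compact interval $I\subset(0,1)$, and constants may depend on $I$ unless stated otherwise. We often drop the subscript $\alpha$.

We first replace the Sibuya weights by pure powers. Write
\[
B=\kappa(W+R),\qquad\kappa:=\frac\alpha{\Gamma(1-\alpha)},\qquad W(x):=\sum_{j=1}^\infty\frac{\ell(jx)}{j^{1+\alpha}},\qquad R(x):=\sum_{j=1}^\infty d_j\ell(jx),
\]
where $d_j:=p_j/\kappa-j^{-1-\alpha}$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(i)]
\item For $A\ge1$, $\xi\in\Sigma_A$ and $x\in\R$, we have $R(x)-R(\xi)\le CA|x-\xi|$, with $C$ independent of $A$. For all $\alpha\in(0,1/2]$ and $\xi\in\Sigma_2$, we have $R(x)-R(\xi)\le C\alpha|x-\xi|^{3/4}$, with $C$ absolute.
\item The function $W$ is upper semicontinuous and bounded above, and it belongs to $L^2[0,1]$. Every point where it is finite is a Lebesgue point.
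\end{enumerate}
\end{lemma}
\begin{proof}
We have $p_j/\kappa=\Gamma(1+\alpha)^{-1}\int_0^\infty e^{-jt}(e^t-1)^\alpha\dd t$ and $t\le e^t-1\le te^t$. Hence
\[
0\le d_j\le(j-\alpha)^{-1-\alpha}-j^{-1-\alpha}\le C\alpha j^{-2-\alpha}.
\]
In \eqref{eq:onesided} use $\log(1+t)\le t$ for the first claim and $\log(1+t)\le2t^{3/4}$ for the second. By \eqref{eq:spacing}, $\sum_{j\le J}\|j\xi\|^{-1}\le CAJ\log(2J)$ and $\sum_{j\le J}\|j\xi\|^{-3/4}\le CAJ$. Summing over dyadic blocks proves (i).

In (ii), only the last assertion needs an argument. The Poisson integral of $W$ at $\rho e(x)$ is $\sum_jj^{-1-\alpha}\log|1-\rho^je(jx)|$. If $W(x)$ is finite, this tends to $W(x)$ as $\rho\uparrow1$ by dominated convergence, because $|1-tz|\ge|1-z|/2$ for $|z|=1$ and $t\in[0,1]$. By upper semicontinuity, the Poisson integrals of $(W-W(x))_+$ tend to zero. Hence so do those of $|W-W(x)|$.
\end{proof}

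Let $Z(s):=\zeta(1-s)\zeta(s+\alpha)$, and define for $x>0$
\begin{multline}\label{eq:psi}
\psi(x):=\frac{\zeta(1+\alpha)}x+\pi\zeta(\alpha)\cot\Big(\frac{\pi\alpha}2\Big)x^{\alpha-1}-\frac{\pi^2}3\zeta(\alpha-1)x\\
+\frac1{2\ii}\int_{\re s=-3/2}Z(s)\Big(\tan\frac{\pi s}2+\cot\frac{\pi(s+\alpha)}2\Big)x^{-s}\dd s.
\end{multline}
For $0\le\re\alpha\le1$, the bracket in the integral is $O(\min(1,e^{-\pi(|\operatorname{Im}s|-|\operatorname{Im}\alpha|)}))$, while $Z$ grows polynomially. So $\psi$ is smooth in $x$ and holomorphic in the strip $0<\re\alpha<1$. On the line $\re\alpha=1/2$ it is bounded by a polynomial in $|\alpha|$, locally uniformly in $x$. For $\alpha\in I$,
\begin{equation}\label{eq:psi0}
\psi(x)=\zeta(1+\alpha)/x+O(x^{\alpha-1}),\quad x\in(0,1].
\end{equation}
The next lemma is an integrated form of \cite[Theorem 1]{BC}. We repeat the computation in our normalization.

\begin{lemma}\label{lem:FE}
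For $\alpha\in(0,1)$ and every $x>0$,
\begin{equation}\label{eq:FE}
W(x)=x^{1+\alpha}W(1/x)+\int_1^x\big(\psi(t)-(1+\alpha)t^\alpha W(1/t)\big)\dd t.
\end{equation}
In particular, $\mathrm dW(x)=x^{1+\alpha}\,\mathrm d[W(1/x)]+\psi(x)\dd x$ in the sense of distributions.
\end{lemma}
\begin{proof}
On the upper half-plane let $\mathcal S(z):=\sum_n\sigma_{-\alpha}(n)e(nz)$, where $\sigma_{-\alpha}(n)=\sum_{j\mid n}j^{-\alpha}$. Mellin inversion and the functional equation of $\zeta$ give
\[
\mathcal S(z)=\frac1{4\pi\ii}\int_{\re s=5/2-\alpha}Z(s)\Big(1+\ii\tan\frac{\pi s}2\Big)z^{-s}\dd s.
\]
Since $Z(1-\alpha-s)=Z(s)$, also
\[
z^{\alpha-1}\mathcal S(-1/z)=\frac1{4\pi\ii}\int_{\re s=-3/2}Z(s)\Big(1-\ii\cot\frac{\pi(s+\alpha)}2\Big)z^{-s}\dd s.
\]
Move the first contour to $\re s=-3/2$, across the poles $1,1-\alpha,0,-1$, and subtract. We find that $\mathcal S(z)-z^{\alpha-1}\mathcal S(-1/z)$ extends analytically across $(0,\infty)$, and that its imaginary part there is $\psi/(2\pi)$.

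The function $\mathcal W(z):=\sum_jj^{-1-\alpha}\log(1-e(jz))=-\sum_n\sigma_{-\alpha}(n)e(nz)/n$ belongs to the Hardy space $H^2$ in the variable $e(z)$. Its real part has boundary values $W$, and $\mathcal W'=-2\pi\ii\mathcal S$. Therefore
\[
\mathcal W'(z)-z^{1+\alpha}\frac{\mathrm d}{\mathrm dz}\mathcal W(-1/z)=-2\pi\ii\big(\mathcal S(z)-z^{\alpha-1}\mathcal S(-1/z)\big).
\]
Taking real parts of boundary values gives the distributional identity, since $W$ is even. So \eqref{eq:FE} holds almost everywhere, up to an additive constant. The constant is zero, because $W(x)-x^{1+\alpha}W(1/x)$ changes sign under $x\mapsto1/x$. By Lemma \ref{lem:basic}(ii), each side of \eqref{eq:FE} equals its essential upper limit at every point. Hence \eqref{eq:FE} holds everywhere.
\end{proof}

We now iterate \eqref{eq:FE}. Let $u=(u_1,u_2,\dots)$ be a finite, possibly empty, or infinite word with letters in $\{1,\dots,A\}$. It records the past digits of an expansion, the most recent first. Put $r_u:=[0;u_1,u_2,\dots]$. For $y\in[0,1]$ define
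\[
s_{-1}=y,\qquad s_0=1,\qquad s_i=u_is_{i-1}+s_{i-2},\qquad q_i:=s_i|_{y=0}.
\]
If $u$ has finite length $m$, set $\phi_u(y):=s_{m-1}/s_m=[0;u_m,\dots,u_2,u_1+y]$. In that case $s_m=q_m(1+r_uy)$ and $\phi_u'=(-1)^ms_m^{-2}$. For any $u$, define
\begin{align*}
\Psi_u(y)&:=\sum_{i\ge1}(-1)^is_i^{\alpha-1}\psi(s_{i-1}/s_i),\\
F_u(y)&:=\frac{W(y)}{(1+r_uy)^{1+\alpha}}+\int_0^y\Big(\frac{(1+\alpha)r_uW(t)}{(1+r_ut)^{2+\alpha}}+\frac{\Psi_u(t)}{(1+r_ut)^{1+\alpha}}\Big)\dd t,
\end{align*}
where $i$ runs up to the length of $u$. The series converges geometrically, since the $s_i$ grow at least like the Fibonacci numbers. Note that
\begin{equation}\label{eq:dF}
\mathrm dF_u=(1+r_uy)^{-1-\alpha}(\mathrm dW+\Psi_u\dd y).
\end{equation}
The function $F_u$ is upper semicontinuous on $[0,1]$ and equals $-\infty$ at the rationals.

\begin{lemma}\label{lem:F}
Fix $A$. Below, ``const'' does not depend on $y\in(0,1)$.
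\begin{enumerate}[(i)]
\item If $u$ has finite length $m$, then $q_m^{1+\alpha}W(\phi_u(y))=F_u(y)+\mathrm{const}$.
\item For any $u$ and any letter $a$, we have $F_u(1/(a+y))=(a+r_u)^{-1-\alpha}F_{au}(y)+\mathrm{const}$.
\item For $y\in\Sigma_A$, $F_u(y)$ extends holomorphically to $0<\re\alpha<1$. On each compact subset of this strip there are $C$ and $\varrho<1$ such that $|F_u(y)-F_{u'}(y')|\le C\varrho^L$ whenever $u,u'$ share their first $L$ letters and $y,y'\in\Sigma_A$ share their first $L$ digits.
\item For distinct infinite words $u,u'$ there is a real number $\lambda=\lambda(u,u')$ such that, as $u'\to u$ and uniformly in $y\in[0,1]$,
\[
\Psi_{u'}(y)-\Psi_u(y)=\lambda(1+r_uy)^{\alpha-1}+o(|r_u-r_{u'}|).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x_i:=s_{i-1}/s_i$, so that $1/x_i=u_i+x_{i-1}$. Lemma \ref{lem:FE} gives
\[
s_i^{1+\alpha}\,\mathrm d[W(x_i)]=s_{i-1}^{1+\alpha}\,\mathrm d[W(x_{i-1})]+(-1)^is_i^{\alpha-1}\psi(x_i)\dd y.
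\]
Summing over $i$ and comparing with \eqref{eq:dF} proves (i) for distributions. By \eqref{eq:FE}, $W(x_m)$ equals $s_m^{-1-\alpha}W(y)$ plus a continuous function, so (i) holds at every point. For finite $u$, (ii) follows from (i) and $\phi_{au}(y)=\phi_u(1/(a+y))$. For infinite $u$ it follows by passing to the limit.

If $u,u'$ share $L$ letters, then $|r_u-r_{u'}|\le q_L^{-2}$ and $|\Psi_u-\Psi_{u'}|\le Cq_L^{\re\alpha-1}$. By \eqref{eq:holder}, $W$ is H\"older on $\Sigma_A$. This proves (iii).

For (iv), suppose that $u,u'$ share exactly $L$ letters. Since the letters are bounded, $|r_u-r_{u'}|\asymp q_L^{-2}$. The first $L$ terms of $\Psi_u$ and $\Psi_{u'}$ coincide. For either word and $i\ge L$, we have $s_i=q_i(1+r_uy)(1+O(q_L^{-2}))$. As $\psi$ is Lipschitz on $[1/(A+1),1]$, the $i$-th term of either series, for $i>L$, is
\[
(-1)^iq_i^{\alpha-1}\Big(\psi(q_{i-1}/q_i)(1+r_uy)^{\alpha-1}+O(q_L^{-2})\Big).
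\]
The errors add up to $O(q_L^{\alpha-3})=o(q_L^{-2})$.
\end{proof}

We next show that a large digit is never optimal. Let $g:=(\sqrt5-1)/2=[0;1,1,\dots]$.

\begin{proposition}\label{prop:digits}
For $A$ large enough, depending on $I$, Theorem \ref{thm:profile}(i) holds. Moreover, for every infinite word $u$ with letters at most $A$, all maximizers of $F_u$ on $[0,1]$ lie in $\Sigma_A$.
\end{proposition}
\begin{proof}
In this proof the constants do not depend on $A$. By \eqref{eq:psi0} and $s_i\le(A+1)s_{i-1}$,
\[
|\Psi_u|\le C\sum_{i\ge1}s_i^\alpha/s_{i-1}\le CA^\alpha\sum_{i\ge1}s_{i-1}^{\alpha-1}\le CA^\alpha.
\]
So $F_u(t)=(1+r_ut)^{-1-\alpha}W(t)+O(1+tA^\alpha)$. By \eqref{eq:FE} and \eqref{eq:psi0},
\[
W(t)=\zeta(1+\alpha)\log t+t^{1+\alpha}W(1/t)+O(1),\quad t\in(0,1].
\]
Let $y\le1/A$ and $y':=1/(\lfloor A^\alpha\rfloor+g)$. Since $W$ is bounded above and $W(1/y')=W(g)$, we get $F_u(y)\le-\zeta(1+\alpha)\log A+C$ and $F_u(y')\ge-\alpha\zeta(1+\alpha)\log A-C$. Thus, for every word $u$,
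\begin{equation}\label{eq:gain}
F_u(y')-F_u(y)\ge(1-\alpha)\log A-C.
\end{equation}
The assertion about $F_u$ follows. Indeed, if an irrational has a digit larger than $A$, use Lemma \ref{lem:F}(ii) to move the digits before the first such one into the word, and apply \eqref{eq:gain}.

Now let $x\in(0,1)\setminus\Sigma_A$ be irrational. Write $x=\phi_u(y)$, where $u$ has length $m$ and letters at most $A$, and $y\le1/A$. Put $x':=\phi_u(y')$ and $q:=q_m$. Each letter of $u$ is at most $\min(A,q)\le A^\alpha q^{1-\alpha}$. So $x'$ lies in $\Sigma_A$, and all its digits are at most $A^\alpha q^{1-\alpha}$. Also $|x-x'|\le2A^{-\alpha}q^{-2}$. Lemma \ref{lem:basic}(i) therefore gives $R(x)-R(x')\le Cq^{-1-\alpha}$. By Lemma \ref{lem:F}(i) and \eqref{eq:gain}, for large $A$,
\[
B(x')-B(x)\ge\kappa q^{-1-\alpha}\big((1-\alpha)\log A-C\big)\ge\kappa q^{-1-\alpha}\ge\kappa|x-x'|^h.\qedhere
\]
\end{proof}

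\section{Periodicity of the maximizers}\label{sec:periodic}
Fix $A$ as in Proposition \ref{prop:digits}. For an infinite word $u$, let $\calO_\alpha(u)\subset\Sigma_A$ be the nonempty compact set of maximizers of $F_u$ on $[0,1]$. Identify a pair $(u,y)$, where $y=[0;a_1,a_2,\dots]\in\Sigma_A$, with the two-sided sequence $(\dots,u_2,u_1;a_1,a_2,\dots)$. Let $\Omega_\alpha$ be the set of sequences such that every shift $(u,y)$ of the sequence satisfies $y\in\calO_\alpha(u)$.

Optimality can be tested on $\Sigma_A$, where $F_u(y)$ is jointly continuous in $(\alpha,u,y)$. Hence $\Omega_\alpha$ is a closed shift-invariant set, and $\{(\alpha,\omega):\alpha\in I,\ \omega\in\Omega_\alpha\}$ is compact. By Lemma \ref{lem:F}(ii),
\begin{equation}\label{eq:splice}
(u,y)\in\Omega_\alpha\text{ and }t\in\calO_\alpha(u)\quad\Longrightarrow\quad(u,t)\in\Omega_\alpha.
\end{equation}
Indeed, forward shifts of $(u,t)$ are optimal by restriction, and backward shifts have the same values as those of $(u,y)$.

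\begin{lemma}\label{lem:limit}
Let $\alpha^{(k)}\to\alpha$ in $I$ and $x_k\in\calM_{\alpha^{(k)}}$. Write $x_k=\phi_{u^k}(y_k)$, where the length $m_k$ of $u^k$ tends to infinity. Then every limit point of $(u^k,y_k)$ belongs to $\Omega_\alpha$.
\end{lemma}
\begin{proof}
Let $t\in\Sigma_A$, $x':=\phi_{u^k}(t)$ and $q:=q_{m_k}$. At the parameter $\alpha^{(k)}$ we have $B(x')\le B(x_k)$. Lemmas \ref{lem:F}(i) and \ref{lem:basic}(i) give
\[
F_{u^k}(t)-F_{u^k}(y_k)\le q^{1+\alpha^{(k)}}(R(x_k)-R(x'))\le Cq^{\alpha^{(k)}-1}\to0.
\]
So a limit point $(u,y)$ has $y\in\calO_\alpha(u)$. For its shifts, replace $m_k$ by $m_k+i$.
\end{proof}

\begin{proposition}\label{prop:entropy}
For each $\alpha\in I$, the shift $\Omega_\alpha$ has zero topological entropy.
\end{proposition}
\begin{proof}
We claim that $\calO(u)$ is infinite for at most countably many $u$. Suppose not. The pairs $(u,\calO(u))$ lie in a separable metric space, with the Hausdorff metric on the second coordinate. So there are $u$ with $\calO(u)$ infinite, and a sequence of words $u'\ne u$, such that $u'\to u$ and $\calO(u')\to\calO(u)$. Write
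\[
r=r_u,\qquad\eta=r_u-r_{u'}\ne0,\qquad\Delta=\max F_u-F_u\ge0,\qquad\rho(y)=\Big(\frac{1+ry}{1+r_{u'}y}\Big)^{1+\alpha}.
\]
In $f:=F_{u'}+\rho\Delta$ the non-integrated terms $W(y)$ cancel, so $f$ extends to an absolutely continuous function on $[0,1]$. For $y\in\calO(u)$ and $y'\in\calO(u')$,
\begin{equation}\label{eq:twist}
f(y')\ge F_{u'}(y')\ge F_{u'}(y)=f(y).
\end{equation}
By \eqref{eq:dF}, $f'=\rho'\Delta+(1+r_{u'}y)^{-1-\alpha}(\Psi_{u'}-\Psi_u)$. Lemma \ref{lem:F}(iv) now gives
\[
f'(y)=\frac{\lambda+(1+\alpha)\eta\Delta(y)}{(1+ry)^2}+o(|\lambda|+|\eta|)\quad\text{in }L^1[0,1].
\]
Along a subsequence, $(f-f(0))/(|\lambda|+|\eta|)$ therefore converges uniformly to
\[
f_*(y)=\int_0^y\frac{\lambda_*+(1+\alpha)\eta_*\Delta(t)}{(1+rt)^2}\dd t,\qquad|\lambda_*|+|\eta_*|=1.
\]
By \eqref{eq:twist} and $\calO(u')\to\calO(u)$, the function $f_*$ is constant on $\calO(u)$. Let $y_0$ be an accumulation point of $\calO(u)$. Then $\Delta(y_0)=0$, and $y_0$ is a Lebesgue point of $\Delta$. So $0=f_*'(y_0)=\lambda_*(1+ry_0)^{-2}$. It follows that $|\eta_*|=1$, and that $\Delta=0$ almost everywhere between two points of $\calO(u)$. This is impossible, since $\Delta$ tends to infinity at every rational. The claim is proved.

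If $\Omega_\alpha$ had positive entropy, it would carry an ergodic measure $\mu$ of entropy $\mathsf h>0$, by the variational principle \cite{Walters}. The law of $u$ under $\mu$ has no atoms, by the Shannon--McMillan--Breiman theorem. By Birkhoff's theorem, $-L^{-1}\log\mu(a_1,\dots,a_L\mid u)\to\mathsf h$ almost surely. Hence the conditional law of $y$ given $u$ has no atoms either. It is carried by $\calO(u)$, which is thus infinite for uncountably many $u$. This contradicts the claim.
\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $u$ be an infinite word, and let $y\ne y'$ be points of $\Sigma_A$. Then the holomorphic function $\alpha\mapsto F_u(y')-F_u(y)$ is not identically zero.
\end{lemma}
\begin{proof}
Let $v$ consist of the first $m$ letters of $u$. Put $q=q_m$, $x=\phi_v(y)$, $x'=\phi_v(y')$ and $c_j:=\ell(jx')-\ell(jx)$. By Lemma \ref{lem:F}(i) and analytic continuation,
\[
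\sum_{j=1}^\infty(j/q)^{-1-\alpha}c_j=F_v(y')-F_v(y),\quad0<\re\alpha<1.
\]
On the line $\re\alpha=1/2$, the right side is bounded by a polynomial in $|\alpha|$, uniformly in $m$. If the lemma fails, it tends to zero pointwise as $m\to\infty$. Mellin inversion and dominated convergence then give
\begin{equation}\label{eq:test}
\lim_{m\to\infty}\sum_j\omega(j/q)c_j=0\quad\text{for every }\omega\in C_c^\infty(0,\infty).
\end{equation}

Take $\omega(t)=\chi((t-1)/\epsilon)/t$, where $\chi$ is smooth, even and supported in $[-1,1]$, with $0\le\chi\le\chi(0)=1$. Since $\|qx\|=y/(q(1+r_vy))$ for large $m$, and likewise for $x'$, the term $j=q$ tends to
\[
\log\frac{y'(1+r_uy)}{y(1+r_uy')}\ne0.
\]
Consider the other terms, $j=q\pm k$ with $1\le k\le\epsilon q$. We have $|x-x'|\le q^{-2}$, so the segment from $jx$ to $jx'$ lies within $3/q$ of $\pm kx$ modulo one. For small $\epsilon$, we also have $\|kx\|\ge1/(3A\epsilon q)\ge6/q$. The function $\ell'$ is odd, and $|\ell''(t)|\le C\|t\|^{-2}$. The mean value theorem therefore gives
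\[
\frac qjc_j=\pm q(x'-x)\ell'(kx)+O(q^{-2}\|kx\|^{-2}).
\]
The main terms for $q+k$ and $q-k$ cancel. By \eqref{eq:spacing}, the errors add up to $O(\epsilon^2)$. For small $\epsilon$ this contradicts \eqref{eq:test}.
\end{proof}

Let $\calE_I$ be the set of $\alpha\in I$ for which $\Omega_\alpha$ contains two points $(u,y)$ and $(u,y')$ such that $y$ and $y'$ have different first digits. We call $(u,y,y')$ a \emph{tie} at $\alpha$.

\begin{proposition}\label{prop:dim}
The set $\calE_I$ is closed and has Hausdorff dimension zero.
\end{proposition}
\begin{proof}
Closedness follows from compactness. Let $\mathcal F$ be the family of functions $\alpha\mapsto F_u(y')-F_u(y)$, where $u$ is infinite and $y,y'\in\Sigma_A$ have different first digits. By Lemmas \ref{lem:F}(iii) and \ref{lem:nondeg}, it is a compact family of holomorphic functions on the strip, and it does not contain zero.

There are $N$ and $C$ such that, for all $f\in\mathcal F$ and $t\le1$,
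\begin{equation}\label{eq:sublevel}
\{\alpha\in I:|f(\alpha)|\le t\}\text{ is covered by $N$ intervals of length }Ct^{1/N}.
\end{equation}
To see this, fix $f_0\in\mathcal F$ and a contour around $I$ on which $f_0$ does not vanish. Every $f$ near $f_0$ has the same number of zeros $z_i$ inside the contour, and $|f(\alpha)|\ge c\prod_i|\alpha-z_i|$ there by the minimum modulus principle. Finitely many such neighborhoods cover $\mathcal F$.

Fix $\epsilon>0$ and $\alpha_*\in I$. By Proposition \ref{prop:entropy}, there is $L_0$ such that at most $e^{\epsilon L_0}$ words of length $L_0$ occur in $\Omega_{\alpha_*}$. By compactness, no other word of this length occurs in $\Omega_\alpha$ for $\alpha$ in some neighborhood $U$ of $\alpha_*$. So at most $Ce^{2\epsilon L}$ words of length $2L$ occur in $\bigcup_{\alpha\in U}\Omega_\alpha$.

Sort the ties at parameters in $U$ according to the first $L$ entries of $u$, $y$ and $y'$. There are at most $Ce^{4\epsilon L}$ classes. Choose a representative in each class, and let $f\in\mathcal F$ be its function. If the class contains a tie at $\alpha$, then $|f(\alpha)|\le C\varrho^L$ by Lemma \ref{lem:F}(iii). By \eqref{eq:sublevel}, $\calE_I\cap U$ is covered by $Ce^{4\epsilon L}$ intervals of length $C\varrho^{L/N}$, for all large $L$. Its dimension is thus at most $4\epsilon N/\log(1/\varrho)$. Finitely many such $U$ cover $I$, and $N$ and $\varrho$ do not depend on $\epsilon$.
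\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}(ii)]
Call $\alpha$ \emph{regular} if it has a neighborhood on which the set of maximizers is one fixed quadratic irrational and \eqref{eq:cusp} holds at each parameter. Let $\calE$ be the set of parameters that are not regular; it is closed in $(0,1)$. We show that all but countably many points of $I^\circ\setminus\calE_I$ are regular. Proposition \ref{prop:dim} then finishes the proof.

\emph{Periodicity.} Let $\alpha\in I^\circ\setminus\calE_I$. There are $L$ and an open interval $U\subset I\setminus\calE_I$ containing $\alpha$ with the following property: among all expansions of points of $\calM_U:=\bigcup_{\alpha'\in U}\calM_{\alpha'}$, any block of $L$ consecutive digits determines the next digit. Otherwise, letting $L\to\infty$ and shrinking $U$, Lemma \ref{lem:limit} would produce a tie at $\alpha$. Hence each point of $\calM_U$ has an eventually periodic expansion, which is determined by its first $L$ digits. So $\calM_U$ is a finite set of quadratic irrationals.

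\emph{Uniqueness.} For a badly approximable $\xi$, the function $\alpha'\mapsto B_{\alpha'}(\xi)$ is real analytic on $(0,1)$. It tends to $\ell(\xi)$ as $\alpha'\uparrow1$, because $p_1=\alpha'$ and $p_j\le C(1-\alpha')j^{-3/2}$ for $j\ge2$ and $\alpha'\ge1/2$. Since $\ell$ is injective on $[0,1/2]$, different points of $\calM_U$ give different functions. Outside a finite subset of $U$ these functions take pairwise distinct values, and there the maximizer is unique and locally constant.

\emph{The bound \eqref{eq:cusp}.} Let $\alpha\in I\setminus\calE_I$ and $\calM_\alpha=\{\xi\}$. Suppose that $(b_\alpha-B(x_k))/|x_k-\xi|^h\to0$ for some $x_k\in[0,1/2]\setminus\{\xi\}$. Then the $x_k$ are eventually irrational, and $x_k\to\xi$ by upper semicontinuity. Write $\xi=\phi_{u^k}(y_k)$ and $x_k=\phi_{u^k}(t_k)$, where $y_k$ and $t_k$ have different first digits. The length $m_k$ of $u^k$ tends to infinity. With $q=q_{m_k}$ we have $|x_k-\xi|\le q^{-2}$, so Lemmas \ref{lem:F}(i) and \ref{lem:basic}(i) give
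\[
F_{u^k}(y_k)-F_{u^k}(t_k)\le q^{1+\alpha}\big(\kappa^{-1}(b_\alpha-B(x_k))+Cq^{-2}\big)\to0.
\]
Pass to a subsequence along which $(u^k,y_k,t_k)\to(u,y,t)$. Then $(u,y)\in\Omega_\alpha$ by Lemma \ref{lem:limit}, and $F_u(t)\ge F_u(y)$ by upper semicontinuity. So $t\in\calO_\alpha(u)\subset\Sigma_A$. As $t$ is irrational, its first digit is eventually that of $t_k$, and hence differs from that of $y$. By \eqref{eq:splice}, $(u,y,t)$ is a tie at $\alpha$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}(iv)]
As $\alpha\uparrow1$, we have seen that $B_\alpha(\xi)\to\ell(\xi)$ for every badly approximable $\xi$. Hence $b_\alpha\to\log2$. Since $B_\alpha(x)\le\alpha\ell(x)+(1-\alpha)\log2$, it follows that $\min\calM_\alpha\to1/2$.

Suppose that $\calM_\alpha$ is a single point for every $\alpha$ in some interval $(\alpha_*,1)$. By (i) and the joint continuity of $B$ on the sets $I\times\Sigma_A$, this point depends continuously on $\alpha$. It is always irrational, so it is constant. This contradicts its convergence to $1/2$.
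\end{proof}

\section{The golden angle}\label{sec:golden}
It remains to prove Theorem \ref{thm:profile}(iii). Put $\xi:=g^2=1-g=(3-\sqrt5)/2$. Throughout this section $\alpha>0$ is sufficiently small, and constants do not depend on $\alpha$. Let $w:=\max W$ and $D:=w-W\ge0$. We shall prove that
\begin{equation}\label{eq:goal}
D(x)\ge c|x-\xi|^h,\quad x\in[0,1/2].
\end{equation}
Since $D$ vanishes somewhere, this implies $D(\xi)=0$. Then, by Lemma \ref{lem:basic}(i),
\[
B(\xi)-B(x)\ge\kappa\big(c|x-\xi|^h-C\alpha|x-\xi|^{3/4}\big)\ge\tfrac12c\kappa|x-\xi|^h.
\]
Thus all small $\alpha$ are regular with $x_\alpha=\xi$, as required.

\subsection{Estimates near \texorpdfstring{$\alpha=0$}{alpha=0}}
Hadamard's inequality for a Vandermonde determinant gives $\sum_{j<N}(N-j)\ell(jx)\le\frac N2\log N$. Let $\nu_N:=(N-1)^{-1-\alpha}-2N^{-1-\alpha}+(N+1)^{-1-\alpha}>0$, so that $j^{-1-\alpha}=\sum_{N>j}(N-j)\nu_N$. Applying the inequality for $N\ge4$, we obtain
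\[
W(x)\le(\nu_2+2\nu_3)\ell(x)+\nu_3\ell(2x)+\sum_{N\ge4}\nu_N\frac N2\log N.
\]
At $\alpha=0$ the right side is $\frac12\ell(x)+\frac1{12}\ell(2x)+0.6547\ldots$. Its maximum, attained where $\sin^2\pi x=7/8$, is less than $0.992$. For $\|x\|\le1/8$ it is less than $0.551$. So, for small $\alpha$,
\begin{equation}\label{eq:fekete}
w\le1,\qquad W(x)\le0.56\ \text{ for }\|x\|\le1/8.
\end{equation}

Let $\gamma$ be Euler's constant. As $\alpha\downarrow0$, the function \eqref{eq:psi} converges locally uniformly to
\[
\psi_0(x)=\frac{\gamma-\log2\pi x}x+\frac{\pi^2}{36}x+\frac1\ii\int_{\re s=-3/2}\frac{\zeta(s)\zeta(1-s)}{\sin\pi s}x^{-s}\dd s.
\]
The functional equation of $\zeta$ gives
\[
|\zeta(-\tfrac32+\ii t)|=(2\pi)^{-2}\sqrt{(\tfrac14+t^2)(\tfrac94+t^2)}\;|\zeta(\tfrac52-\ii t)|.
\]
So the modulus of the integral is at most
\[
x^{3/2}\frac{\zeta(5/2)^2}{4\pi^2}\int_\R\frac{5/4+t^2}{\cosh\pi t}\dd t=\frac{3\zeta(5/2)^2}{8\pi^2}x^{3/2}<0.07x^{3/2}.
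\]
Define
\[
\Phi(x):=\tfrac12(\log2\pi x-\gamma)^2-\frac{\pi^2}{72}x^2-0.028x^{5/2}.
\]
Then $\Phi'\le-\psi_0\le\Phi'+0.14x^{3/2}$. On $[\xi,1]$ the function $\Phi'$ is concave and exceeds $0.65$ at both endpoints. On $[\xi,2/5]$ it is less than $0.74$. Hence, for small $\alpha$,
\begin{equation}\label{eq:psibounds}
-\psi\ge0.6\ \text{ on }[\xi,1],\qquad-\psi\le0.8\ \text{ on }[\xi,2/5].
\end{equation}

Finally, $W(x)=-\sum_n\sigma_{-\alpha}(n)\cos(2\pi nx)/n$ converges in $L^2$ as $\alpha\downarrow0$. Therefore
\[
\int_0^yW(t)\dd t\to V(y):=-\frac1{2\pi}\sum_{n=1}^\infty\frac{\sigma_0(n)}{n^2}\sin2\pi ny.
\]
Let $y_0=\xi<y_1<\dots<y_{14}=1$ be the points in Table \ref{tab}. For $a\in\{2,3\}$ set
\[
\Lambda_{a,i}:=\Phi\Big(\frac1{a-y_{i-1}}\Big)-\Phi\Big(\frac1{a-\xi}\Big)-\sum_{l=1}^i\frac{y_l-y_{l-1}-V(y_l)+V(y_{l-1})}{(a-y_l)^2}.
\]
The table lists the values $V(y_i)$, with error at most $10^{-4}$, and lower bounds for $\Lambda_{a,i}$ that allow for this error. To check the values, note that $V(y)=-\frac1{2\pi}\sum_jj^{-2}\mathrm{Cl}_2(2\pi jy)$, where $\mathrm{Cl}_2$ is Clausen's function. Stopping this series at $j=J$ causes an error of at most $0.17/J$.

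\begin{table}[ht]
\centering
\begin{tabular}{r|c|r|r|r}
$i$&$y_i$&$10^4V(y_i)$&$10^4\Lambda_{3,i}\ge$&$10^4\Lambda_{2,i}\ge$\\\hline
0&$\xi$&$-552$&&\\
1&$2/5$&$-418$&&\\
2&$0.42$&$-268$&2&30\\
3&$4/9$&$-79$&14&90\\
4&$0.485$&165&14&120\\
5&$1/2$&0&9&170\\
6&$0.515$&$-165$&$-25$&90\\
7&$5/9$&79&$-34$&90\\
8&$0.58$&268&7&260\\
9&$3/5$&418&30&360\\
10&$2/3$&841&12&330\\
11&$3/4$&1335&41&490\\
12&$4/5$&1620&130&860\\
13&$7/8$&1943&125&860\\
14&$1$&0&$-530$&
\end{tabular}
\medskip
\caption{Values of $V$ and lower bounds for $\Lambda_{a,i}$.}\label{tab}
\end{table}

By the table, the average of $W$ over $[5/9,3/5]$ exceeds $0.75$ for small $\alpha$. So $w\ge0.75$, and \eqref{eq:fekete} gives
\begin{equation}\label{eq:edge}
D(x)\ge0.19\quad\text{for }\|x\|\le1/8.
\end{equation}

\subsection{Proof of \texorpdfstring{\eqref{eq:goal}}{the cusp bound}}
By Lemma \ref{lem:FE}, $D(x)=x^{1+\alpha}D(1/x)+H(x)$, where $H$ is locally absolutely continuous and
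\begin{equation}\label{eq:H}
H'(x)=-\psi(x)-(1+\alpha)x^\alpha D(1/x).
\end{equation}
For $a\in\{2,3\}$ and $y\in(\xi,1]$, write $x:=1/(a-y)$ and $z_a:=1/(a-\xi)$. Thus $z_3=\xi$ and $z_2=g$. As $y$ varies, $x$ ranges over $(\xi,1/2]$ for $a=3$ and over $(g,1]$ for $a=2$. Since $D(1-x)=D(x)$, these two ranges together cover $[0,1/2]\setminus\{\xi\}$ up to symmetry. As $D$ is even and $1$-periodic,
\begin{align}
D(x)&=x^{1+\alpha}D(y)+H(x),\label{eq:step}\\
H(x)&=(1-z_a^{1+\alpha})D(\xi)-\int_{z_a}^x\psi(t)\dd t-(1+\alpha)\int_\xi^y\frac{D(t)}{(a-t)^{2+\alpha}}\dd t.\label{eq:Hx}
\end{align}

\emph{Step 1: away from $\xi$.} We have $0\le D\le1-W$ by \eqref{eq:fekete}. So \eqref{eq:Hx} shows that $H(x)\ge\Lambda_{a,i}-o(1)$ as $\alpha\downarrow0$, uniformly for $y\in[y_{i-1},y_i]$. By the table and \eqref{eq:step}, $D(x)\ge H(x)\ge c$ for all $i\ge2$, apart from four cases.
\begin{itemize}
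\item If $a=2$ and $i=14$, then $x\ge8/9$ and \eqref{eq:edge} applies.
\item If $a=3$ and $i=14$, then $x\ge8/17$, and $D(y)\ge0.19$ by \eqref{eq:edge}. So $D(x)\ge0.03$ by \eqref{eq:step}.
\item The previous case and rows $12$ and $13$ give $D\ge0.012$ on $[4/9,1/2]$, and hence on $[1/2,5/9]$. So if $a=3$ and $i\in\{6,7\}$, then $D(x)\ge0.39\cdot0.012-0.0035>0.001$.
\end{itemize}
We have shown that $D\ge c$ on $[5/13,1/2]\cup[5/8,1]$. Rows $2$ to $5$ also show that $H\ge0$ on $[5/13,2/5]$.

\emph{Step 2: near $\xi$.} We claim that if $y\in(\xi,2/5]$ and $H(y)\ge0$, then $H(1/(a-y))\ge0$ for both values of $a$. By \eqref{eq:H},
\[
(t^{-1-\alpha}H(t))'=-t^{-1-\alpha}\psi(t)-(1+\alpha)t^{-2-\alpha}D(t).
\]
Integrate this over $[\xi,y]$, and use $H(y)\ge0$, $H(\xi)\le D(\xi)$ and \eqref{eq:psibounds}. With $\delta:=y-\xi$, we get
\[
(1+\alpha)\int_\xi^yD(t)\dd t\le\frac{y^{2+\alpha}}{\xi^{1+\alpha}}\big(D(\xi)+0.8\delta\big)\le0.42\big(D(\xi)+0.8\delta\big).
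\]
Now $x=1/(a-y)\le5/8$ and $x-z_a=xz_a\delta\ge0.98x^2\delta$. So \eqref{eq:Hx} and \eqref{eq:psibounds} give
\[
H(x)\ge(0.38-0.42x^2)D(\xi)+(0.6\cdot0.98-0.42\cdot0.8)x^2\delta\ge0,
\]
which proves the claim. The iterates of $[5/13,2/5]$ under $y\mapsto1/(3-y)$ cover $(\xi,2/5]$. By Step 1 and induction, $H\ge0$ on $(\xi,2/5]$, and then also on $(g,5/8]$.

\emph{Step 3: conclusion.} For $x$ in either of these two intervals, \eqref{eq:step} gives $D(x)\ge x^{2h}D(y)$. Also $y-\xi\ge(x-z_a)/x^2$. Hence
\[
\frac{D(x)}{(x-z_a)^h}\ge\frac{D(y)}{(y-\xi)^h}.
\]
If $y\le2/5$, apply this inequality again, with $a=3$ and with $y$ in place of $x$. After finitely many steps we reach $[2/5,1/2]$, where the ratio is at least $c$ by Step 1. Thus $D(x)\ge c(x-z_a)^h$ on $(\xi,1/2]$ and on $(g,1]$, which is \eqref{eq:goal}. This completes the proof of Theorem \ref{thm:profile}.\qed

\medskip
We end with two remarks on the scope of the results.

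\begin{remark}
The numerical estimates of this section are used only for Theorem \ref{thm:profile}(iii), and we have not made $\alpha_0$ explicit. We do not know whether $\calE$ is countable, nor whether the maximizers are quadratic irrationals for $\alpha\in\calE$ too.
\end{remark}

\begin{remark}
Theorem \ref{thm:max}(ii) is a limit theorem at a single time, centered by $b_\alpha K_n$. The limit theorems of \cite{GW} are instead functional in time and conditional on the asymptotic frequencies of the tables. For $\alpha\notin\calE$, Theorem \ref{thm:max}(iii) gives $X_n^*-X_n(x_\alpha)=o(n^{\alpha/2})$ almost surely. This reduces the corresponding question for the maximum to the single weighted sum $\sum_jC_{n,j}\ell(jx_\alpha)$. We do not pursue it here.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Bahier} V.~Bahier. Characteristic polynomials of modified permutation matrices at microscopic scale. \emph{Stochastic Process. Appl.} 129 (2019).
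\bibitem{BCM1} A.~Bakhtawar, C.~Carminati and S.~Marmi. Global and local minima of $\alpha$-Brjuno functions. arXiv:2401.17679.
\bibitem{BCM2} A.~Bakhtawar, C.~Carminati and S.~Marmi. On the minimum of $\sigma$-Brjuno functions. arXiv:2603.08378.
\bibitem{BM} M.~Balazard and B.~Martin. Sur le minimum de la fonction de Brjuno. arXiv:2002.04471.
\bibitem{BAD} G.~Ben Arous and K.~Dang. On fluctuations of eigenvalues of random permutation matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015).
\bibitem{BF} B.~Bercu and S.~Favaro. A Gaussian process limit for the self-normalized Ewens--Pitman process. arXiv:2601.11216.
\bibitem{BC} S.~Bettin and J.~B.~Conrey. Period functions and cotangent sums. \emph{Algebra Number Theory} 7 (2013).
\bibitem{CMN} R.~Chhaibi, T.~Madaule and J.~Najnudel. On the maximum of the C$\beta$E field. \emph{Duke Math. J.} 167 (2018).
\bibitem{Contreras} G.~Contreras. Ground states are generically a periodic orbit. \emph{Invent. Math.} 205 (2016).
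\bibitem{CZ} N.~Cook and O.~Zeitouni. Maximum of the characteristic polynomial for a random permutation matrix. \emph{Comm. Pure Appl. Math.} 73 (2020).
\bibitem{FHK} Y.~V.~Fyodorov, G.~A.~Hiary and J.~P.~Keating. Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function. \emph{Phys. Rev. Lett.} 108 (2012).
\bibitem{GS} R.~Gao and W.~Shen. Low complexity of optimizing measures over an expanding circle map. arXiv:2206.05467.
\bibitem{GSZ} R.~Gao, W.~Shen and R.~Zhang. Typicality of periodic optimization over an expanding circle map. arXiv:2501.10949.
\bibitem{GW} J.~Garza and Y.~Wang. Limit theorems for random permutations induced by Chinese restaurant processes. arXiv preprint, December 2024.
\bibitem{GK} B.~V.~Gnedenko and A.~N.~Kolmogorov. \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley, 1954.
\bibitem{HKOS} B.~M.~Hambly, P.~Keevash, N.~O'Connell and D.~Stark. The characteristic polynomial of a random permutation matrix. \emph{Stochastic Process. Appl.} 90 (2000).
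\bibitem{JM} N.~C.~Jain and M.~B.~Marcus. Central limit theorems for $C(S)$-valued random variables. \emph{J. Funct. Anal.} 19 (1975).
\bibitem{LZ} J.~Lewis and D.~Zagier. Period functions for Maass wave forms. I. \emph{Ann. of Math.} 153 (2001).
\bibitem{Lu} Z.~Lu. Spectral extremes under exact cycle conditioning. arXiv:2609.13331.
\bibitem{PZ} E.~Paquette and O.~Zeitouni. The extremal landscape for the C$\beta$E ensemble. \emph{Forum Math. Sigma} 13 (2025).
\bibitem{Pitman} J.~Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. 1875, Springer, 2006.
\bibitem{Rivoal} T.~Rivoal. Extremality properties of some Diophantine series. \emph{Experiment. Math.} 19 (2010).
\bibitem{Walters} P.~Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\bibitem{Wang} Y.~Wang. On central limit theorems for the Ewens--Pitman model. arXiv:2603.16431.
\bibitem{Wieand} K.~Wieand. Eigenvalue distributions of random permutation matrices. \emph{Ann. Probab.} 28 (2000).
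\bibitem{Zeindler} D.~Zeindler. Central limit theorem for multiplicative class functions on the symmetric group. \emph{J. Theoret. Probab.} 26 (2013).
\end{thebibliography}
\end{document}
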